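\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{problem}[theorem]{\bf Problem}
\newtheorem{corollary}[theorem]{\bf Corollary}

\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\rc}{\rho_{\mathrm{c}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\Piv}{Piv}

\title{\LARGE \bf Parameterizing all LipSDP-certified 1D convolutional neural networks\\ using Gram matrices and Cholesky pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
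\maketitle

\begin{abstract}
We construct a closed-form, unconstrained parameterization of 1D convolutional neural networks (CNNs) with prescribed kernel sizes. Its range is exactly the set of networks whose LipSDP bound, taken over all input lengths, is below a given level. It accommodates pooling, strides and skip connections, it is a bijection onto the pairs of weights and certificates, and it costs one Cholesky factorization. Earlier parameterizations of short kernels link consecutive layers by constant gain matrices. We prove that for a chain of $l$ layers this inflates the certified Lipschitz bound by a worst-case factor of exactly $2^{l-1}$. The factor is attained with two channels and kernel size three, and for tanh networks it persists under every other choice of weights of the same depth and width that realizes the same function. For images and volumes, our construction reaches the LipSDP bound up to a factor that tends to one as its window size grows.
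\end{abstract}

\section{Introduction}
A bound on the Lipschitz constant of a neural network (NN) limits the effect that a perturbation of the input can have on the output. The product of the norms of the layers is such a bound, but often a poor one. The semidefinite program LipSDP \cite{fazlyab}, with diagonal multipliers \cite{pauli2021}, exploits the slope restriction of the activations and is the usual benchmark for tractable global bounds.

To impose this bound during training without solving constrained problems, one seeks a \emph{direct parameterization}, i.e., an explicit map from free variables to certified weights. It is called \emph{complete} if it reaches all of them. Complete parameterizations are known for fully connected NNs \cite{wang2023}, for feed-through networks \cite{wang2024}, and for classes of linear state space layers \cite{massai}. Residual NNs are treated through an $LDL^\top$ factorization in \cite{juston}.

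Convolutions are harder, because their weights are shared and have small support. The Fourier layers of \cite{wang2023} give up the small support: they are built for one input size and their kernels are as large as the input. Pauli, Wang, Manchester and Allg\"ower \cite{source} keep the kernels short. They combine the Cayley transform with a controllability Gramian so that every layer of a 1D CNN satisfies a linear matrix inequality (LMI) from \cite{pauli2023}. This was extended to 2D CNNs in LipKernel \cite{lipkernel} and to state space models in \cite{lipssm}. In these three works, a layer passes a constant gain matrix to its successor, so that information on frequency is lost between the layers. Sources of conservatism of such conditions are discussed in \cite{pauli2024}, and an LMI for a whole CNN is used for analysis in \cite{gramlich}.

Our main contribution is a direct parameterization that keeps the kernels short and is complete for LipSDP applied to the whole 1D CNN (Theorem~\ref{thm:main}). To our knowledge it is the first with both properties. For the classifiers of \cite{source}, with pooling and a fully connected head, it needs one extra variable per neuron and time linear in the input length (Corollary~\ref{cor:classifier}). In higher dimensions we prove completeness in the limit of large windows, with a rate (Theorem~\ref{thm:dD}). We also determine what is gained: constant gain matrices lose a factor $2^{l-1}$ in the worst case (Theorems~\ref{thm:gap} and~\ref{thm:function}). This loss remains even if every individual layer is parameterized completely.

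The construction combines several known ideas. Choosing a multiplier as a function of free weights is the principle of \cite{araujo}, where diagonal dominance is used. Eliminating the layers of LipSDP one after another is used for analysis in \cite{xu,chen}, and \cite{chen} works with inverse multipliers, as we do. We represent trigonometric polynomials by Gram matrices \cite{dumitrescu}, adjust a diagonal during a Cholesky factorization \cite{gill}, and use logarithms of pivots as coordinates \cite{pinheiro}. The observation that joins them is that the diagonal of the Gram matrix of a hidden layer affects only its multipliers, so that the pivots can be chosen freely.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelims} reduces LipSDP for all input sizes to one Gram matrix. Section~\ref{sec:param} contains the parameterization, Section~\ref{sec:gap} compares it with constant gain matrices, and Section~\ref{sec:conclusion} concludes.

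\textbf{Notation:} We write $\bbS^n$ for the real symmetric and $\bbD^n_+$ for the positive definite diagonal $n\times n$ matrices. The unit circle is $\bbT$, the conjugate transpose is $(\cdot)^*$, and $z^t=z_1^{t_1}\cdots z_d^{t_d}$. Both $\bbZ^0$ and $\bbT^0$ are single points. For signals, $\|u\|_Q^2=\sum_k u_k^\top Qu_k$ and $\|u\|=\|u\|_I$.

\section{Problem statement}\label{sec:problem}
We study networks $f_\theta(w^0)=v^l$ given by
\begin{equation}\label{eq:net}
\begin{split}
v^i_k&=b_i+\sum_{j<i}\sum_{t}K^{ij}_tw^j_{k-t},\quad 1\le i\le l,\\
w^i_k&=\phi_i(v^i_k),\quad 1\le i<l,
\end{split}
\end{equation}
with finitely supported kernels $K_t^{ij}\in\bbR^{c_i\times c_j}$, $t\in\bbZ^d$. For input size $N$, the position $k$ runs over $B_N=\{0,\dots,N-1\}^d$, and all signals are zero outside $B_N$. The activations act entrywise and have difference quotients in $[0,1]$. We call the network a \emph{chain} if $K^{ij}=0$ for $j<i-1$, and then write $K^i=K^{i,i-1}$.

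The kernels and biases form the vector $\theta$. An \emph{architecture} is a finite-dimensional affine space $\Theta$ of such vectors that is invariant under scaling of the output channels, $(K^{lj})_{j<l}\mapsto(\Gamma K^{lj})_{j<l}$ with $\Gamma\in\bbD_+^{c_l}$. Hidden weights may thus be free, fixed or tied. This covers the following cases.
\begin{itemize}
\item Average pooling is linear and is absorbed into the next layer. Maximum pooling is written with auxiliary neurons by repeated use of
\begin{equation}\label{eq:max}
\max(a,b)=a+\mathrm{ReLU}(b-a).
\end{equation}
\item A fully convolutional NN with strides or pooling that ends in a convolution takes the form \eqref{eq:net} once consecutive samples are stacked into channels, so that all signals have the rate of the output.
\item A CNN with a fully connected head has a fixed input size. It is the case $d=0$, with convolutions written as Toeplitz matrices.
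\end{itemize}

For signals $u^0,\dots,u^{l-1}$, let $y^i_k=\sum_{j<i}\sum_tK^{ij}_tu^j_{k-t}$. LipSDP asks for diagonal matrices $\Lambda_{i,k}\succeq0$, i.e., one multiplier per neuron, such that
\begin{equation}\label{eq:lipsdp}
\begin{split}
q(u)={}&\rho^2\|u^0\|^2-\sum_{k\in B_N}|y^l_k|^2\\
&+2\sum_{i=1}^{l-1}\sum_{k\in B_N}(u^i_k)^\top\Lambda_{i,k}(u^i_k-y^i_k)\ge0
\end{split}
\end{equation}
for all $u$ supported in $B_N$. If $u$ is the difference of two evaluations of \eqref{eq:net}, the last sum is nonpositive. Hence \eqref{eq:lipsdp} implies that $f_\theta$ is $\rho$-Lipschitz. Let $\rho_N(\theta)$ be the infimum of the feasible $\rho>0$, and let
\[
\rho_*(\theta)=\sup_N\rho_N(\theta).
\]

\begin{problem}\label{prob}
Given $\Theta$ and $\rho>0$, find a closed-form map $\kappa\mapsto\theta$ from unconstrained variables whose range is
\[
\Theta_\rho=\{\theta\in\Theta:\rho_*(\theta)<\rho\}.
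\]
\end{problem}
With such a map, minimizing a loss $\calL(\theta(\kappa))$ over $\kappa$ is equivalent to minimizing $\calL$ over $\Theta_\rho$. The strict inequality is a minor restriction. Multiplying the kernels of the last layer by $\alpha>0$ multiplies $\rho_*$ by $\alpha$, so every $\theta$ with $\rho_*(\theta)=\rho$ is a limit of points of $\Theta_\rho$.

\section{Preliminaries}\label{sec:prelims}
We first remove the input size from Problem~\ref{prob} and then the frequency variable. Afterwards we describe the elementary step of the parameterization.

\subsection{LipSDP for all input sizes}
Let $K^{ij}(z)=\sum_tK_t^{ij}z^t$ and $\Delta_0=\rho^{-2}I$. For diagonal matrices $\Delta_1,\dots,\Delta_{l-1}$, define the Hermitian block matrix $T(z)$, $z\in\bbT^d$, by
\begin{equation}\label{eq:T}
\begin{gathered}
T_{00}=\Delta_0,\quad T_{ii}=2\Delta_i\ \ (0<i<l),\quad T_{ll}=I,\\
T_{ij}=-K^{ij}(z)\Delta_j\quad(i>j).
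\end{gathered}
\end{equation}
If $\Delta_i\succ0$, put $\Lambda_i=\Delta_i^{-1}$ and $\Lambda_l=I$. Congruence with $\blkdiag(\Lambda_0,\dots,\Lambda_l)$ turns $T$ into the matrix $M$ with
\begin{equation}\label{eq:M}
\begin{gathered}
M_{00}=\rho^2I,\quad M_{ii}=2\Lambda_i\ \ (0<i<l),\quad M_{ll}=I,\\
M_{ij}=-\Lambda_iK^{ij}(z)\quad(i>j),
\end{gathered}
\end{equation}
which is affine in $(\rho^2,\Lambda_1,\dots,\Lambda_{l-1})$. Let $q_\infty$ be the form \eqref{eq:lipsdp} with $\bbZ^d$ in place of $B_N$ and $\Lambda_{i,k}=\Lambda_i$. By Parseval's identity and a Schur complement with respect to $M_{ll}$, the form $q_\infty$ is nonnegative on finitely supported signals if and only if $M\succeq0$ on $\bbT^d$.

The next lemma shows that multipliers which depend on $k$ and $N$ do not improve the bound over all input sizes.

\begin{lemma}\label{lem:freq}
We have $\rho_*(\theta)<\rho$ if and only if there are $\Delta_i\in\bbD_+^{c_i}$, $0<i<l$, with $T\succ0$ on $\bbT^d$.
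\end{lemma}
\begin{proof}
If $T\succ0$, then $M\succ0$, and by compactness this persists when $\rho$ is slightly decreased. Since $q\ge q_\infty$ on signals supported in $B_N$, we get $\rho_*<\rho$.

For the converse, note first that for any kernels there are $\rho'$ and $\Delta'_i$ that make $T\succ0$. Indeed, replace $\Delta_i$ by $\delta_iI$ and $T_{ll}$ by $\delta_lI$. To the left of the diagonal, block row $i$ involves only $\delta_0,\dots,\delta_{i-1}$. We may therefore take $\delta_0=1$, choose $\delta_1,\dots,\delta_l$ large enough one after another, and divide the matrix by $\delta_l$.

Now fix $\sigma\in(\rho_*,\rho)$ and, for each $N$, multipliers that satisfy \eqref{eq:lipsdp} at level $\sigma$. Call a channel \emph{live} if it is an input channel or receives a nonzero weight from a live channel. Assume for the moment that all hidden channels are live.

We claim that $M\succeq0$ at level $\sigma$ for some diagonal $\Lambda_i\succeq0$. This is clear for $d=0$, so let $d\ge1$. Suppose that a hidden neuron with multiplier $\lambda$ receives a weight $a\ne0$ from a node at a position in $B_N$. Delete the output term from $q$, which keeps it nonnegative, and restrict it to these two nodes. This gives
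\[
\begin{bmatrix}\mu&-\lambda a\\-\lambda a&2\lambda\end{bmatrix}\succeq0,\qquad\text{so}\quad\lambda\le2\mu/a^2,
\]
where $\mu$ is $\sigma^2$ for an input node and twice the multiplier of the node otherwise. Let $r$ bound $|t|_\infty$ on the supports of the kernels. By induction over the layers, the multipliers are bounded independently of $N$ at all positions whose distance from $\bbZ^d\setminus B_N$ in the maximum norm exceeds $lr$.

Let $J_N$ be the set of positions at which this distance is at least $\sqrt N$, and fix a finitely supported $u$. For large $N$, all translates of $u$ and $y^l$ by $\tau\in J_N$ are supported in the region where the bound holds. Averaging \eqref{eq:lipsdp} over these translates gives the same inequality for $u$, with sums over $\bbZ^d$ and multipliers
\[
|J_N|^{-1}\sum_{\tau\in J_N}\Lambda_{i,k+\tau}.
\]
Along a subsequence that does not depend on $u$, these averages converge for $k=0$ to some $\Lambda_i\succeq0$. They have the same limit for every fixed $k$, since $J_N$ and $J_N+k$ differ in $o(|J_N|)$ points. Thus $q_\infty\ge0$, which proves the claim.

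Take a convex combination of this solution and the strict solution at level $\rho'$, with a small positive weight on the latter. It gives $M\succ0$ at a level below $\rho$, hence also at $\rho$. In particular $\Lambda_i\succ0$, and $T\succ0$ follows.

In general, set $u=0$ on the hidden channels that are not live. The argument above makes the principal submatrix of $T$ on all other channels positive definite. On the omitted channels, use the entries of $\varepsilon\Delta_i'$. Their principal submatrix is $\varepsilon$ times a positive definite one. They receive no weights from live channels, so by \eqref{eq:T} the block that couples the two groups is $O(\varepsilon)$. A Schur complement gives $T\succ0$ for small $\varepsilon>0$.
\end{proof}

\subsection{Gram matrix representation}
Let $\calW_0=\{0\}$. For $i\ge1$, fix a finite \emph{window} $\calW_i\subset\bbZ^d$ that contains $0$ and the supports of all $K^{ij}$ allowed by $\Theta$. Put $n_i=|\calW_i|c_i$ and $n=\sum_{i=0}^ln_i$. Let $\Psi_i(z)$ be the block row with entries $z^tI_{c_i}$, $t\in\calW_i$, and let $\Psi=\blkdiag(\Psi_0,\dots,\Psi_l)$. We stack the $K_t^{ij}$, $t\in\calW_i$, into a block column $\bK^{ij}$, and write $E_i$ for the block column with $I_{c_i}$ at $t=0$ and zeros elsewhere. Then
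\begin{equation}\label{eq:stack}
\Psi_i\bK^{ij}=K^{ij}(z),\qquad\Psi_iE_i=I.
\end{equation}
We call $G\in\bbS^n$ a \emph{certificate} for $\theta$ if
\begin{equation}\label{eq:cert}
G\succ0\quad\text{and}\quad\Psi G\Psi^*=T\ \text{ on }\bbT^d
\end{equation}
for some diagonal $\Delta_1,\dots,\Delta_{l-1}$. These matrices are determined by $G$.

\begin{lemma}\label{lem:gram}
If $\theta\in\Theta$ has a certificate, then $\theta\in\Theta_\rho$. The converse holds for $d=0$, and for $d=1$ with $\calW_i=\{0,\dots,\ell_i-1\}$, where $\ell_i$ is the kernel size of layer $i$.
\end{lemma}
\begin{proof}
Since $\Psi$ has full row rank, \eqref{eq:cert} implies $T\succ0$, and Lemma~\ref{lem:freq} applies. Conversely, take $T\succ0$ from that lemma. For $d=0$, let $G=T$.

For $d=1$, the matrix $\Psi\Psi^*$ is constant and $T'=T-\varepsilon\Psi\Psi^*\succ0$ for small $\varepsilon>0$. By the matrix Fej\'er--Riesz theorem \cite{rovnyak}, a trigonometric polynomial $T'$ that is positive definite on $\bbT$ factors there as $RR^*$, with a square matrix polynomial $R(z)$ that is invertible for $|z|\le1$. The Fourier series of $(R^*)^{-1}$ then contains no positive power of $z$. Block row $i$ of $T'$ contains no power above $\ell_i-1$, where $\ell_0=1$. The same is therefore true of $R=T'(R^*)^{-1}$, so that $R=\Psi X$ for a constant matrix $X$. The matrix $XX^*+\varepsilon I$ satisfies \eqref{eq:cert}. So does its real part, because $T$ has real coefficients.
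\end{proof}

\subsection{Cholesky factorization with prescribed pivots}
\begin{lemma}\label{lem:piv}
For all $A\in\bbS^m$ and $\gamma\in\bbR^m$, there is exactly one pair $(g,U)=:\Piv(A,\gamma)$ such that $g\in\bbR^m$, $U$ is lower triangular with $U_{aa}=e^{\gamma_a}$, and $A+\diag(g)=UU^\top$. The map $\Piv$ is real analytic.
\end{lemma}
\begin{proof}
Entry by entry, the equation reads
\begin{align*}
U_{ab}&=e^{-\gamma_b}\Big(A_{ab}-\sum_{k<b}U_{ak}U_{bk}\Big),\quad b<a,\\
g_a&=\sum_{k\le a}U_{ak}^2-A_{aa}.
\end{align*}
These formulas determine $U$ and $g$ row by row.
\end{proof}

\section{Direct parameterization}\label{sec:param}
We build the Cholesky factor of a certificate one layer at a time. The hidden weights are left unchanged, which is why any tying among them is allowed. The pivots produce the multipliers, and a scaling of the output channels enforces the level $\rho$. We give the general construction first, and then treat classifiers and higher dimensions.

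\subsection{Convolutional networks}
The freedom in a Gram matrix is described by the spaces
\[
\calN_{ij}=\{Z\in\bbR^{n_i\times n_j}:\Psi_iZ\Psi_j^*=0\text{ on }\bbT^d\},\quad j\le i,
\]
where for $j=i$ we also require $Z$ to be symmetric with zero diagonal. In terms of blocks, the condition is $\sum_{s-t=\tau}Z_{st}=0$ for all $\tau$. Free coordinates are obtained by choosing, in each of these sums, all entries but one. The variables are
\[
\kappa=\big(\tilde\theta,(Z_{ij}),(\gamma_i)\big),\quad\tilde\theta\in\Theta,\ Z_{ij}\in\calN_{ij},\ \gamma_i\in\bbR^{n_i},
\]
for $1\le i\le l$ and $0\le j\le i$. The $c_l$ entries of $\gamma_l$ that belong to $t=0$ are fixed to zero.

Let $\widetilde\bK^{ij}$ be the stacked kernels of $\tilde\theta$. Starting from $L_0=\rho^{-1}I$ and $\Delta_0=\rho^{-2}I$, compute for $i=1,\dots,l$
\begin{subequations}\label{eq:rec}
\begin{align}
S_i&=\big[\,Z_{ij}-\widetilde\bK^{ij}\Delta_jE_j^\top\,\big]_{j=0,\dots,i-1},\\
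V_i&=S_iL_{i-1}^{-\top},\\
(g_i,U_i)&=\Piv(Z_{ii}-V_iV_i^\top,\gamma_i),\\
L_i&=\begin{bmatrix}L_{i-1}&0\\V_i&U_i\end{bmatrix},\\
\Delta_i&=\tfrac12\sum_{t\in\calW_i}\diag(g_{i,t}).
\end{align}
\end{subequations}
Here $S_i$ is a block row, and $g_{i,t}\in\bbR^{c_i}$ is the part of $g_i$ that belongs to $t$. Finally, let $\theta$ agree with $\tilde\theta$ except for
\begin{equation}\label{eq:out}
K^{lj}=\Gamma\widetilde K^{lj},\quad j<l,\qquad\Gamma=(2\Delta_l)^{-1/2},
\end{equation}
and put $G=DL_lL_l^\top D$ with $D=\blkdiag(I,I_{|\calW_l|}\otimes\Gamma)$.

\begin{theorem}\label{thm:main}
For every architecture, all windows and every $\rho>0$, the parameterization \eqref{eq:rec}, \eqref{eq:out} has the following properties.
\begin{enumerate}
\item[(i)] The map $\kappa\mapsto(\theta,G)$ is defined and real analytic for all $\kappa$. It is a bijection onto the set of pairs in which $G$ is a certificate for $\theta\in\Theta$. In particular, $f_\theta$ is $\rho$-Lipschitz for every input size.
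\item[(ii)] For $d=0$, and for $d=1$ with $\calW_i=\{0,\dots,\ell_i-1\}$, the range of $\kappa\mapsto\theta$ is exactly $\Theta_\rho$.
\item[(iii)] The derivative of $\kappa\mapsto\theta\in\Theta$ is surjective everywhere. A point $\kappa$ is a local minimizer of $\calL(\theta(\cdot))$ if and only if $\theta(\kappa)$ is one of $\calL$. For differentiable $\calL$, the same holds for stationary points.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Every $L_i$ is lower triangular with positive diagonal, so \eqref{eq:rec} is defined and analytic. By Lemma~\ref{lem:piv},
\begin{equation}\label{eq:LL}
L_iL_i^\top=\begin{bmatrix}L_{i-1}L_{i-1}^\top&S_i^\top\\S_i&Z_{ii}+\diag(g_i)\end{bmatrix}.
\end{equation}
Let $\widetilde G=L_lL_l^\top\succ0$. Then $\widetilde G_{00}=\Delta_0$. By \eqref{eq:stack} and the definition of $\calN_{ij}$, we have for $j<i$
\[
\Psi_i\widetilde G_{ij}\Psi_j^*=-\widetilde K^{ij}(z)\Delta_j,\qquad\Psi_i\widetilde G_{ii}\Psi_i^*=2\Delta_i.
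\]
In particular $\Delta_l\succ0$, so $\Gamma$ is defined and analytic. Congruence with $D$ changes the last block row of $\Psi\widetilde G\Psi^*$ into the blocks $-K^{lj}(z)\Delta_j$ and $2\Gamma\Delta_l\Gamma=I$. Hence $G$ is a certificate for $\theta$, and $\theta\in\Theta$ by the invariance of $\Theta$.

Conversely, let $G$ be a certificate for $\theta\in\Theta$, with matrices $\Delta_j$, $j<l$, and let $G=LL^\top$ be its Cholesky factorization with $L$ lower triangular. A preimage must satisfy $L=DL_l$. The diagonal entries of $L_l$ that belong to layer $l$ and $t=0$ equal one. Hence $\Gamma$ must consist of the corresponding diagonal entries of $L$. This fixes $D$, $\widetilde G=D^{-1}GD^{-1}$, and $\tilde\theta$ through $\widetilde K^{lj}=\Gamma^{-1}K^{lj}$. By \eqref{eq:LL}, we must then take
\[
Z_{ij}=\widetilde G_{ij}+\widetilde\bK^{ij}\Delta_jE_j^\top,\quad j<i,
\]
the off-diagonal part of $\widetilde G_{ii}$ as $Z_{ii}$, and the logarithms of the diagonal entries of $D^{-1}L$ as the $\gamma_i$. Thus there is at most one preimage.

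These choices are admissible. For $j<i$, \eqref{eq:cert} gives $Z_{ij}\in\calN_{ij}$. The matrix $\Psi_i\widetilde G_{ii}\Psi_i^*$ is constant and diagonal, and therefore so is $\Psi_iZ_{ii}\Psi_i^*$. The diagonal of its constant coefficient consists of sums of diagonal entries of $Z_{ii}$, which vanish. Hence $Z_{ii}\in\calN_{ii}$. By induction on $i$ and the uniqueness in Lemma~\ref{lem:piv}, the recursion \eqref{eq:rec} returns the leading blocks of $D^{-1}L$, the given $\Delta_i$ for $i<l$, and $2\Delta_l=\Gamma^{-2}$. It therefore returns $(\theta,G)$.

(ii) Combine (i) with Lemma~\ref{lem:gram}.

(iii) Let $\kappa^\circ$ yield $\theta^\circ$, $G^\circ$ and $\Delta_j^\circ$. For $\theta\in\Theta$, let $G(\theta)$ be the symmetric matrix with the diagonal blocks of $G^\circ$ and with
\[
G(\theta)_{ij}=G^\circ_{ij}-\big(\bK^{ij}(\theta)-\bK^{ij}(\theta^\circ)\big)\Delta_j^\circ E_j^\top,\quad i>j.
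\]
Near $\theta^\circ$ it is positive definite, and hence a certificate for $\theta$. The inversion formulas in (i) are analytic. Applied to $(\theta,G(\theta))$, they give an analytic local right inverse of $\kappa\mapsto\theta$ that maps $\theta^\circ$ to $\kappa^\circ$. The claims follow from continuity and the chain rule.
\end{proof}

For example, take one linear layer with $\rho=1$ and a scalar kernel of size two. Then $Z_{10}=0$ and $Z_{11}=0$, and the parameterization is
\[
(K_0,K_1)=\frac{(a,b)}{\sqrt{(1+a^2)(1+b^2)+e^{2\gamma}}},\quad a,b,\gamma\in\bbR.
\]
Its range is the set $|K_0|+|K_1|<1$.

\begin{remark}
The recursion takes $O(n^3)$ operations. In 1D we have $n=c_0+\sum_{i\ge1}\ell_ic_i$, whatever the input length. This is cubic in the depth, while \cite{source} is linear in it; Theorem~\ref{thm:dD} gives a variant of linear cost. In both approaches the trained model is an ordinary CNN. Since $\Theta_\rho$ is open, weights on its boundary are approached only as $\kappa$ becomes unbounded.
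\end{remark}

\subsection{Pooling and fully connected layers}
The classifiers in \cite{source} consist of causal 1D convolutions, each followed by an activation and optionally by non-overlapping average or maximum pooling, and of a fully connected head. Their input length $N$ is fixed, so that multipliers which depend on the position may help. The case $d=0$ provides all of them.

\begin{corollary}\label{cor:classifier}
For these classifiers, \eqref{eq:rec}, \eqref{eq:out} with $d=0$ parameterizes exactly the weights whose LipSDP bound is below $\rho$. It uses one free variable per weight, per bias and per hidden neuron, including the neurons in \eqref{eq:max}. For fixed depth, channel numbers, kernel and pooling sizes and widths of the head, it can be evaluated in $O(N)$ operations. Its range contains every network that \cite{source} produces for a bound $\rho'<\rho$.
\end{corollary}
\begin{proof}
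For $d=0$ all $\calN_{ij}$ are zero, so the first two claims follow from Theorem~\ref{thm:main}.

For the cost, treat each hidden neuron as a layer. Order the neurons of the convolutional part by the last input sample in their receptive field, break ties by depth, and put the head last. By causality, every neuron comes after its predecessors, as \eqref{eq:net} requires. The matrix $\widetilde G$ has the sparsity pattern of the network, and eliminating the inputs links only neurons that share an input sample. The convolutional part thus has a bandwidth independent of $N$, which its Cholesky factor inherits. The head adds a fixed number of full rows. Computing the entries in this pattern takes $O(N)$ operations.

For the last claim, let $u^i$ be arbitrary signals in the original layers and $\bar u^i$ their pooled versions. Evaluate the LMI of \cite{source} for layer $i$ along the state trajectory that starts at zero, and sum over time. With its gain matrices $Q_i\succeq0$ and multipliers $\Lambda_i$, this gives
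\[
\|\bar u^{i-1}\|^2_{Q_{i-1}}-\|u^i\|_{Q_i}^2+2\sum_k(u^i_k)^\top\Lambda_i(u^i_k-y^i_k)\ge0.
\]
The hidden fully connected layers satisfy the same inequality, and the last layer satisfies $\|\bar u^{l-1}\|^2_{Q_{l-1}}\ge|y^l|^2$. Average pooling with norm $\mu_i$ satisfies $\mu_i^2\|u^i\|_{Q_i}^2\ge\|\bar u^i\|_{Q_i}^2$. For maximum pooling, $Q_i$ is diagonal. If $e$ is the variable of the ReLU neuron in \eqref{eq:max}, the pooled value is $a+e$, and
\[
a^2+b^2-(a+e)^2+2e\big(e-(b-a)\big)=(b-e)^2\ge0.
\]
We use this once for each auxiliary neuron, weighted by the entry of $Q_i$ for its channel. Multiply every inequality by the product of the $\mu_j^2$ over the average poolings that come after it, and add. The terms in $Q_1,\dots,Q_{l-1}$ cancel, and \eqref{eq:lipsdp} at level $\rho'$ remains.
\end{proof}

\subsection{Higher dimensions and cost linear in the depth}
Theorem~\ref{thm:main}(i) holds for every $d$, but the proof of Lemma~\ref{lem:gram} is limited to $d\le1$. We replace it by inverting a positive summation kernel, an idea of Dritschel \cite{dritschel}; rates of order $m^{-2}$ for scalar polynomials appear in \cite{bach}.

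\begin{theorem}\label{thm:dD}
Let $d\ge1$, let the kernels be supported in $\{0,\dots,r\}^d$, and take $\calW_i=B_{m+r}$ for $i\ge1$, where $m\ge1$ and
\[
\eta:=\frac{\pi^4r^2}{8(m+1)^2}<1.
\]
\begin{enumerate}
\item[(i)] Each $\theta\in\Theta_\rho$ lies in the range of \eqref{eq:rec}, \eqref{eq:out} for all sufficiently large $m$.
\item[(ii)] For chains, the range contains every $\theta\in\Theta$ with $\rho_*(\theta)<(1-\eta)^{dl}\rho$. This remains true if we fix $Z_{ij}=0$ for $j<i-1$, in which case \eqref{eq:rec} takes $O(\sum_in_i^3)$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h_s$, $0\le s<m$, be the positive unit vector proportional to $\sin\frac{\pi(s+1)}{m+1}$, and write
\[
F(\omega)=\Big|\sum_sh_se^{\mathrm is\omega}\Big|^2=\sum_ta_te^{\mathrm it\omega}.
\]
Then $F$ is even, $a_0=1$ and $a_1=\cos\frac{\pi}{m+1}$. Since $\omega^2\le\frac{\pi^2}2(1-\cos\omega)$ on $[-\pi,\pi]$,
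\[
\frac1{2\pi}\int_{-\pi}^\pi\omega^2F(\omega)\,d\omega\le\frac{\pi^2}{2}(1-a_1)\le\frac{\pi^4}{4(m+1)^2}.
\]
Let $Y$ be a matrix trigonometric polynomial of degree at most $r$ in each variable, and let $\|Y\|_\infty$ be its largest spectral norm on $\bbT^d$. By Bernstein's inequality, its second derivative in any one angle is bounded by $r^2\|Y\|_\infty$. By Taylor's formula and the evenness of $F$, convolution with $F$ in that angle changes $Y$ by at most $\eta\|Y\|_\infty$. On these polynomials, the convolution therefore has an inverse of norm at most $(1-\eta)^{-1}$. For multi-indices, put $h_s=\prod_\nu h_{s_\nu}$ and $a_t=\prod_\nu a_{t_\nu}$. We conclude that $Y^\sharp=\sum_ta_t^{-1}Y_tz^t$ is defined, that
\begin{equation}\label{eq:sharp}
\|Y^\sharp\|_\infty\le\beta\|Y\|_\infty,\qquad\beta=(1-\eta)^{-d},
\end{equation}
and that $Y^\sharp\to Y$ as $m\to\infty$.

We claim that $\theta$ has a certificate whenever $T^\sharp\succ0$. Let $P=\blkdiag(0_{c_0},I)\in\bbS^n$ and $T'=T-\varepsilon\Psi P\Psi^*$, with $\varepsilon>0$ so small that $(T')^\sharp\succ0$. The matrix $H$ with blocks $H_{st}=h_sh_t(T')^\sharp_{s-t}$, $s,t\in B_m$, is congruent to a Toeplitz matrix with positive definite symbol, so $H\succ0$. Moreover $\sum_{s,t}H_{st}z^{s-t}=T'$. Factoring $H$ gives $T'=RR^*$, where $R$ is a real matrix polynomial supported in $B_m$, with block rows $R_0,\dots,R_l$. Let $R'$ have the block rows
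\begin{align*}
R'_0&=\begin{bmatrix}\rho^{-1}I&0\end{bmatrix},\\
R'_i&=\begin{bmatrix}-\rho^{-1}K^{i0}(z)&R_i+K^{i0}(z)R_0\end{bmatrix},\quad i\ge1.
\end{align*}
From $R_0R_0^*=\rho^{-2}I$ and $R_iR_0^*=-\rho^{-2}K^{i0}(z)$ we get $R'R'^*=T'$. Each $R_i'$ is supported in $\calW_i$, so $R'=\Psi X$ for a real matrix $X$. The matrix $G=XX^\top+\varepsilon P$ is positive definite because $R_0'$ is constant and has full row rank. It is therefore a certificate. Together with Lemma~\ref{lem:freq} and Theorem~\ref{thm:main}, this proves (i).

For a chain, the coefficient rows of $R_i$ and $R_j$ are orthogonal when $|i-j|\ge2$, since the corresponding entries of $H$ vanish. Also $K^{i0}=0$ for $i\ge2$. Hence $G$ is block tridiagonal, and its preimage has $Z_{ij}=0$ for $j<i-1$. Under this restriction $L_l$ is block bidiagonal, which gives the stated cost.

It remains to find $T$ with $T^\sharp\succ0$ in case (ii). Multiplying $K^i$ by $\beta$ multiplies $\rho_*$ by $\beta$: in \eqref{eq:lipsdp}, scale $u^j$ by $\beta$ for $j\ge i$, and scale $\rho^2$ and the multipliers of the layers $j<i$ by $\beta^2$. The chain with kernels $\beta K^1,\dots,\beta K^l$ thus has a bound below $\rho$. Lemma~\ref{lem:freq} gives matrices $\Delta_i$ with $T_{\mathrm d}+\beta T_{\mathrm o}\succ0$, where $T_{\mathrm d}$ and $T_{\mathrm o}$ are the diagonal and off-diagonal parts of \eqref{eq:T} for $\theta$. Congruence with $\blkdiag(I,-I,I,\dots)$ gives $T_{\mathrm d}-\beta T_{\mathrm o}\succ0$ as well. Therefore $Y=T_{\mathrm d}^{-1/2}T_{\mathrm o}T_{\mathrm d}^{-1/2}$ satisfies $\beta\|Y\|_\infty<1$. By \eqref{eq:sharp}, $I+Y^\sharp\succ0$, i.e., $T^\sharp\succ0$.
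\end{proof}

\section{Comparison with constant gain matrices}\label{sec:gap}
We now quantify the improvement, for chains with $l\ge2$ layers. Inserting the frequency response of the state into the layer-wise LMIs of \cite{source,lipkernel} cancels the storage matrices. What remains is
\begin{equation}\label{eq:static}
\begin{gathered}
\begin{bmatrix}Q_{i-1}&-K^i(z)^*\Lambda_i\\-\Lambda_iK^i(z)&2\Lambda_i-Q_i\end{bmatrix}\succeq0,\quad 0<i<l,\\
Q_0=\rho^2I,\qquad Q_{l-1}\succeq K^l(z)^*K^l(z),
\end{gathered}
\end{equation}
for all $z\in\bbT^d$, with constant $Q_i\in\bbS^{c_i}$ and $\Lambda_i\in\bbD_+^{c_i}$. Let $\rc(\theta)$ be the infimum of the $\rho$ for which \eqref{eq:static} is feasible. No parameterization that enforces \eqref{eq:static} can produce $\theta$ at a level below $\rc(\theta)$.

Our extremal example is the 1D chain
\begin{equation}\label{eq:example}
\begin{gathered}
K^1=p,\qquad K^i=ps\ \ (1<i<l),\qquad K^l=s,\\
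p(z)=\frac12\begin{bmatrix}1+z\\1-z\end{bmatrix},\quad s(z)=\frac12\begin{bmatrix}1-z&-1-z\end{bmatrix}.
\end{gathered}
\end{equation}
It has two channels in each hidden layer and kernels of size at most three.

\begin{theorem}\label{thm:gap}
Every chain satisfies $\rho_*\le\rc\le2^{l-1}\rho_*$. The chain \eqref{eq:example} has $\rho_*=2^{1-l}$ and $\rc=1$. With ReLU activations and suitable biases, the supremum over $N$ of its true Lipschitz constants is $2^{1-l}$.
\end{theorem}
\begin{proof}
Adding the quadratic forms in \eqref{eq:static} gives $q_\infty\ge0$, so $\rho_*\le\rc$. For $\rho>\rho_*$, take $M\succ0$ from Lemma~\ref{lem:freq}. Its principal submatrices on two consecutive layers give
\[
(K^i)^*M_{ii}K^i\preceq4M_{i-1,i-1},\quad 0<i<l,
\]
and $(K^l)^*K^l\preceq M_{l-1,l-1}$. The diagonal matrices $Q_i=4^{l-1-i}M_{ii}$ therefore satisfy $(K^i)^*Q_iK^i\preceq Q_{i-1}$. Used both as gain matrices and as multipliers, they solve \eqref{eq:static} at level $2^{l-1}\rho$.

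Next, testing \eqref{eq:static} with vectors $(x,K^i(z)x)$ shows that every solution satisfies $K^i(z)^*Q_iK^i(z)\preceq Q_{i-1}$ for all $z$. Since $Q_i$ is constant, we may use a different frequency in each layer:
\begin{equation}\label{eq:indep}
\rc\ge\|K^l(z_l)\cdots K^1(z_1)\|\quad\text{for all }z_1,\dots,z_l\in\bbT^d.
\end{equation}
In \eqref{eq:example}, the unit vectors $e_1,e_2$ of $\bbR^2$ appear as
\begin{equation}\label{eq:values}
\begin{aligned}
p(1)&=e_1,&s(-1)&=e_1^\top,\\
p(-1)&=e_2,&s(1)&=-e_2^\top.
\end{aligned}
\end{equation}
The choice $z_i=(-1)^i$ thus gives $\rc\ge1$.

To bound $\rho_*$, note that $p$ and $s^*$ form an orthonormal basis of $\mathbb C^2$ at every $z\in\bbT$. For the Fourier transforms of the signals, put $\xi_0=u^0$, $\xi_i=su^i$ and $\zeta_i=p^*u^i$. Then $y^i=p\xi_{i-1}$ for $i<l$, $y^l=\xi_{l-1}$, and
\begin{align*}
\mathrm{Re}\,(u^i)^*(u^i-y^i)&=|\xi_i|^2+|\zeta_i|^2-\mathrm{Re}\,\bar\zeta_i\xi_{i-1}\\
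&\ge|\xi_i|^2-\tfrac14|\xi_{i-1}|^2.
\end{align*}
With $2\Lambda_i=4^{i+1-l}I$, the weighted sum of the right-hand sides telescopes to $|\xi_{l-1}|^2-4^{1-l}|\xi_0|^2$. Hence $q_\infty\ge0$ at level $2^{1-l}$. Altogether $1\le\rc\le2^{l-1}\rho_*\le1$.

For ReLU, choose the biases layer by layer so that, at zero input, the first channel has positive and the second negative preactivation at all positions. The Jacobian at zero is then the $N\times N$ lower triangular Toeplitz matrix with symbol $(se_1e_1^\top p)^{l-1}=((1-z^2)/4)^{l-1}$. Its norm tends to the maximum modulus of the symbol, which is $2^{1-l}$.
\end{proof}

By Theorem~\ref{thm:main}, we obtain this ReLU network at every level above its true Lipschitz constant, whereas \eqref{eq:static} needs $2^{l-1}$ times that constant.

\begin{remark}
The gap also occurs with a fully connected last layer, as in \cite{source}. Let its weight $W$ be the Toeplitz matrix of $s$, so that the last condition in \eqref{eq:static} becomes $I_N\otimes Q_{l-1}\succeq W^\top W$. With $z_i=(-1)^i$, the vector $x=K^{l-1}(z_{l-1})\cdots K^1(z_1)$ satisfies $x^\top Q_{l-1}x\le\rho^2$. Testing with the signal $k\mapsto z_l^kx$ gives $\rho^2\ge(N-1)/N$.
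\end{remark}

Theorem~\ref{thm:gap} concerns weights, and other weights might realize the same function with a smaller $\rc$. We exclude this for tanh networks of the same size. We use the following form of the null-net property of tanh, proved by Vla\v{c}i\'c and B\"olcskei \cite{vlacic}. Suppose that, in a finite feedforward tanh network, every neuron has a nonzero incoming weight, and no two neurons have the same incoming weights and bias up to a common sign. Then the functions computed by the neurons and the constant function $1$ are linearly independent. (A linear relation would, after deleting the neurons that do not lead to it, be a nontrivial regular network with zero output in the sense of \cite{vlacic}.)

\begin{theorem}\label{thm:function}
Equip \eqref{eq:example} with tanh activations and any biases. Let $\theta'$ be a 1D tanh chain with $l$ layers, at most two channels per hidden layer and arbitrary kernel sizes that computes the same function for every $N$. Then $\rc(\theta')\ge1$.
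\end{theorem}
\begin{proof}
Looking at positions far from the boundary shows that the two chains agree as maps on sequences indexed by $\bbZ$. Place them side by side as one network on such sequences, and go through the hidden layers in order. If a channel of $\theta'$ has a zero incoming kernel, absorb its constant value into the next biases. If its incoming kernel and bias agree with those of another remaining channel up to a common sign and a shift of the kernel, merge it into that channel and adjust the outgoing kernels. All channels of \eqref{eq:example} are kept. No two of them are related in this way, because $1+z$ is not of the form $\pm z^t(1-z)$.

Afterwards, every channel of $\theta'$ is, as a function of the input, either constant or a signed shift of a remaining channel of the same layer. Any finite set of remaining neurons, together with its ancestors, satisfies the hypotheses of the null-net property. Hence the remaining neurons and $1$ are linearly independent.

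We show by backward induction that the preactivations of the two chains satisfy $v'^i=\Pi_iv^i$, where $\Pi_i(z)$ is a permutation matrix times a diagonal matrix of signed monomials. This holds for $i=l$ with $\Pi_l=1$. If it holds for some $i\ge2$, then $K'^iw'^{i-1}$ and $\Pi_iK^iw^{i-1}$ differ by a constant. Both entries of each row of $K^i$ are nonzero. By linear independence, both channels of $w^{i-1}$ must therefore occur among the channels of $w'^{i-1}$, up to sign and shift. There are at most two of the latter, so $w'^{i-1}=\Pi_{i-1}w^{i-1}$. Since tanh is odd and injective, $v'^{i-1}=\Pi_{i-1}v^{i-1}$.

Comparing coefficients now gives $K'^i=\Pi_iK^i\Pi_{i-1}^{-1}$ for all $i$, with $\Pi_0=1$. For $z_i=(-1)^i$, the product in \eqref{eq:indep} becomes
\[
\prod_{i=1}^{l-1}s(-z_i)\,\Pi_i(-z_i)^{-1}\Pi_i(z_i)\,p(z_i).
\]
Each matrix $\Pi_i(-z_i)^{-1}\Pi_i(z_i)$ is diagonal with entries $\pm1$. By \eqref{eq:values}, every factor has modulus one.
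\end{proof}

\section{Conclusion}\label{sec:conclusion}
A Cholesky factorization with free pivots parameterizes all 1D CNNs of a given architecture whose LipSDP bound is below a prescribed level. It removes the loss caused by constant gain matrices, which is exactly $2^{l-1}$ in the worst case. For $d\ge2$ we have not shown that a fixed window suffices, but for chains the loss per layer is at most $(1-\eta)^{-d}$ with $\eta=O(r^2/m^2)$. All completeness statements refer to LipSDP, which can itself exceed the true Lipschitz constant. The results are theoretical, and the numerical conditioning of the parameterization in training remains to be studied.

\end{document}
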